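# Logarithmic Feedback Functions in Nonconvex Problems of Semialgebraic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of feedback functions replaces a nonlinear programming problem by the stationarity equations of a modified Lagrange function with a parameter $\tau>0$. Its known justification uses a saddle point of the Lagrange function, concavity in the direct variables and, for convergence of the trajectory, local uniqueness of the solution. We remove all three assumptions for $C^2$ semialgebraic data and feedback functions $\tau(b\ln s+a(s)-c/s)$ with positive derivative, where $a$ is a polynomial and $b\ne0$. For every such problem, all stationary points are nondegenerate for all but finitely many $\tau$. Every isolated compact set of local solutions contains the primal limit of an analytic trajectory of max–min points. Along this trajectory the inverse Hessian grows at most as a power of $1/\tau$. For polynomial data the exponent depends only on the dimensions, the degree and the feedback function. For each feedback function of this form with $b=0$, nondegeneracy fails in some polynomial problem.

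**Keywords:** nonconvex programming, feedback functions, modified Lagrange function, saddle trajectory, Ax's theorem.

## 1. Introduction

We study the method of feedback functions for the problem

$$F(x)\to\max\quad\text{subject to}\quad f_i(x)\le0\ \ \forall i=\overline{1,m},\qquad x\in E^n_+,\tag{1.1}$$

where

- $E^n_+$ is the non-negative orthant of the Euclidean space $E^n$;
- $F$ and $f_i$ are $C^2$ on $E^n_+$ and *semialgebraic*, that is, their graphs are finite Boolean combinations of sets given by polynomial inequalities.

Arbitrary polynomials are admissible. No convexity or constraint qualification is assumed.

A.E. Umnov and E.A. Umnov developed the method for nonlinear [1], linear [2] and parametric [3] problems. Theorems 3.1–3.3 of [1] assert that the modified Lagrange function has a smooth trajectory of saddle points, that its values tend to the optimal value, and that the trajectory tends to the solution when the latter is locally unique. The ordinary Lagrange function is assumed to have a saddle point. Smoothness, and the extrapolation procedure built on it, rest on nonsingularity of a Hessian, which is deduced from concavity in $x$.

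For nonconvex penalty and barrier trajectories, nonsingularity is usually obtained from second-order sufficient conditions and a constraint qualification [4,5,6]. Alternatively, it is obtained for almost every value of an auxiliary vector parameter [7,8]. We show that a logarithmic term in the feedback function makes both devices unnecessary for (1.1). Nonsingularity holds for *every* such problem outside finitely many values of $\tau$ (Theorem 3.1). A power bound for the inverse Hessian holds on trajectories of moderate growth (Theorem 3.2). This gives a nondegenerate convergent trajectory at every isolated compact set of local solutions (Theorem 3.3). We know of no earlier result giving the nonsingularity or the bound without regularity or genericity assumptions.

Our classes of data and of feedback functions are narrower than in [1], and saddle points are understood as max–min points. Theorem 3.4 and Section 5 show that neither the logarithm nor semialgebraicity can simply be dropped.

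Several ideas are borrowed. Localization near a compact set of solutions goes back to [4], and o-minimality was used for convergence of central paths in [9]. Our main tool is Ax's theorem [10]. Its use for bounding the dimension of solution sets of exponential equations, with uniformity obtained by compactness, is standard in model theory [11,12]. Passing to a residue field of germs is standard in asymptotic differential algebra [13].

Section 2 describes the method and the tools, and Section 3 contains the main results. Section 4 treats numerical tracking and an example.

## 2. Method of feedback functions with a logarithmic term

We use feedback functions $Q(\tau,s)=\tau\Psi(s)$ with

$$\Psi(s)=b\ln s+a(s)-\frac cs,\qquad \Psi'(s)>0\ \ \forall s>0,\qquad \Psi(+0)=-\infty,\quad\Psi(+\infty)=+\infty,\tag{2.1}$$

where $a$ is a polynomial and $b,c$ are real. The two examples in [1] are $\Psi=\ln s$, with $b=1$, and $\Psi=\frac12(s-1/s)$, with $b=0$.

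By (2.1), the function $s\Psi'(s)=b+sa'(s)+c/s$ has positive, possibly infinite, limits at $0$ and at $+\infty$. Hence for some $\delta>0$

$$s\Psi'(s)\ge\delta\qquad\forall s>0.\tag{2.2}$$

Let $\Psi(\omega)=0$ and $r(s)=\int_\omega^s\Psi(u)\,du$, with $r(0)=r(+0)\le+\infty$. Then $r\ge0$ and $r(s)=O(\ln(1/s))$ as $s\to+0$. Also $r(s)=O(s^l)$ as $s\to+\infty$ for some $l\ge1$.

The modified Lagrange function of [1] is

$$U(\tau,x,\lambda)=L(x,\lambda)-\tau\sum_{j=1}^nr(x_j)+\tau\sum_{i=1}^mr(\lambda_i),\qquad L=F-\sum_{i=1}^m\lambda_if_i.$$

Put $N=n+m$, $z=(x,\lambda)$ and $G(z)=(\operatorname{grad}_xL,f_1,\dots,f_m)$. The stationary points of $U$ are the positive solutions of

$$G_j(z)=\tau\Psi(z_j)\qquad\forall j=\overline{1,N}.\tag{2.3}$$

Let $D=\operatorname{diag}(\Psi'(z_j))$ and $M=D^{-1}G'(z)$. Let $J$ be the diagonal matrix with $n$ entries $1$ followed by $m$ entries $-1$. The Hessian of $U$ in $z$ is

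$$H=JD(M-\tau I).\tag{2.4}$$

Thus $H$ is singular exactly when $\chi=\det(\tau I-M)$ vanishes. The entries of $G$ and $M$ are semialgebraic functions of $z$.

The minimum of $U$ in $\lambda$ is attained at $\lambda_i(\tau,x)=\Psi^{-1}(f_i(x)/\tau)$. It equals

$$A(\tau,x)=F(x)-\tau\sum_iP\Big(\frac{f_i(x)}\tau\Big)-\tau\sum_jr(x_j),\qquad P(t)=\max_{s>0}\,(ts-r(s)).\tag{2.5}$$

System (2.3) says that $\lambda=\lambda(\tau,x)$ and $\operatorname{grad}_xA=0$.

We need three groups of known facts.

**2-1°. O-minimality** [14,15,16]. A set or function is called *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Semialgebraic functions, $\Psi$, $U$ and $A$ are definable. The following statements hold.

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable function of one variable is analytic and monotone on each open interval of a suitable finite partition of its domain.
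- An infinite definable set contains an injective definable curve.
- A definable subset of $\mathbb R\times E^N$ with finite fibres over $\mathbb R$ is, over each interval of a suitable finite partition, a finite disjoint union of graphs of definable maps.

The germs at $t=+0$ of definable functions form an ordered field $\mathcal G$, closed under differentiation. Each germ has a finite or infinite limit. If $g\in\mathcal G$ is bounded, then $tg'(t)\to0$, since any other limit would make $g$ unbounded. Considering $g=h/t^q$ for $h\in\mathcal G$ and an integer $q$, we obtain

$$h=O(t^q)\ \Rightarrow\ h'=O(t^{q-1});\qquad h\ne O(t^q)\ \Rightarrow\ |h|\ge t^q\ \text{ for small }t.\tag{2.6}$$

**2-2°. Real algebraic geometry** [17, Chapters 2 and 5].

- *Transfer.* If one real closed field is contained in another, a first-order statement about ordered fields with parameters in the smaller one holds in both or in neither.
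- *Finiteness theorem.* A closed semialgebraic set is a finite union of sets given by finitely many non-strict polynomial inequalities.
- *Łojasiewicz inequality.* If $g\ge0$ is continuous and semialgebraic on a compact semialgebraic set and has zero set $S\neq\emptyset$, then $\operatorname{dist}(x,S)\le Cg(x)^\theta$ there for some $C,\theta>0$.

**2-3°. Ax's theorem** [10, Theorem 3]. Let $\mathbb K$ be a field of characteristic zero with a derivation, and let $\mathbb K_0=\{h:h'=0\}$. Let $k\ge1$, and let $u_j,z_j\in\mathbb K$ satisfy $z_j\ne0$ and $u_j'=z_j'/z_j$ for $j=\overline{1,k}$. If $u_1,\dots,u_k$ are linearly independent over $\mathbb Q$ modulo $\mathbb K_0$, then $\mathbb K_0(u_1,\dots,u_k,z_1,\dots,z_k)$ has transcendence degree at least $k+1$ over $\mathbb K_0$.

## 3. Properties of logarithmic feedback functions in nonconvex problems

The equation $\chi=0$ makes $\tau$ algebraic over the coordinates of $z$. The first lemma shows that, for $b\ne0$, this is impossible along a nonconstant solution of (2.3).

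**Lemma 3.1.** Let $b\ne0$, and let $\mathbb K$ be as in 2-3° with $\mathbb R\subset\mathbb K_0$. Let $z\in\mathbb K^N$, and let $\tau\ne0$ and $g_1,\dots,g_N$ be elements of $\mathbb K$ algebraic over $\mathbb K_0(z)$. Suppose that for each $j$ with $z_j\ne0$ there is $u_j\in\mathbb K$ such that

$$u_j'=z_j'/z_j,\qquad g_j=\tau\big(bu_j+a(z_j)-c/z_j\big).\tag{3.1}$$

Then $\tau$ and all $z_j$ belong to $\mathbb K_0$.

**Proof.**

1) Consider only indices with $z_j\ne0$. Since $b\tau\ne0$, each $u_j$ is algebraic over $\mathbb K_0(z)$. After renumbering, let $u_1,\dots,u_k$ be a maximal subfamily linearly independent over $\mathbb Q$ modulo $\mathbb K_0$.

2) For each $j$ there are integers $q\ne0,q_1,\dots,q_k$ with $qu_j-\sum_{i\le k}q_iu_i\in\mathbb K_0$. By (3.1), the element $z_j^q\prod_{i\le k}z_i^{-q_i}$ has zero derivative. Hence all $z_j$, and therefore all $u_j$, are algebraic over $\mathbb K_0(z_1,\dots,z_k)$. This field has transcendence degree at most $k$, so 2-3° forces $k=0$.

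3) Thus all $z_j$, and with them $\tau$, are algebraic over $\mathbb K_0$. Such elements lie in $\mathbb K_0$, as one sees by differentiating their minimal equations. ∎

**Lemma 3.2.** Let $\Gamma(y,w)$ be a Boolean combination of real polynomial inequalities describing the graph of a function $w=h(y)$. Let $\mathbb K\supset\mathbb R$ be an ordered field, and let a tuple $\xi$ and an element $\eta$ of $\mathbb K$ satisfy $\Gamma(\xi,\eta)$. Then $\eta$ is algebraic over $\mathbb R(\xi)$.

**Proof.** Let $\mathbb K_2$ be the real closure of $\mathbb K$. Its elements algebraic over $\mathbb R(\xi)$ form a real closed field $\mathbb K_1$. By transfer from $\mathbb K_2$, some $\eta_1\in\mathbb K_1$ satisfies $\Gamma(\xi,\eta_1)$. By transfer from $\mathbb R$, at most one $w\in\mathbb K_2$ satisfies $\Gamma(\xi,w)$. Hence $\eta=\eta_1$. ∎

**Theorem 3.1.** Let $\Psi$ satisfy (2.1) with $b\ne0$. For every problem (1.1):

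1) system (2.3) has finitely many solutions for each $\tau>0$;

2) only finitely many pairs $(\tau,z)$ with $\tau>0$ satisfy both (2.3) and $\det H=0$;

3) there is a finite set $T$ such that, over each component of $(0,+\infty)\setminus T$, the solutions of (2.3) form finitely many (possibly no) disjoint graphs of definable analytic maps, on which $\det H\ne0$.

**Proof.**

1) The sets in assertions 1 and 2 are definable. If one of them is infinite, we obtain an injective definable curve $(\tau(t),z(t))$, $0<t<1$, of solutions of (2.3) on which either $\tau$ is constant or $\chi=0$. Regard its coordinates as elements of $\mathbb K=\mathcal G$. Here $\mathbb K_0=\mathbb R$.

2) By Lemma 3.2, the germs $g_j=G_j(z)$ and the entries of $M(z)$ are algebraic over $\mathbb R(z)$. So is $\tau$, because it is either real or a root of the monic characteristic polynomial of $M(z)$. Relations (3.1) hold with $u_j=\ln z_j$. By Lemma 3.1 the curve is constant for small $t$, contrary to injectivity. This proves assertions 1 and 2.

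3) Assertion 3 follows from them and 2-1°. ∎

We call the maps $\bar z(\tau)=(\bar x(\tau),\bar\lambda(\tau))$ over the first interval $(0,\tau_0)$ *stationary trajectories*. Such a trajectory is *moderate* if $\bar x=O(1)$ and $\bar\lambda=O(1/\tau)$ as $\tau\to+0$.

Theorem 3.1 does not exclude exponentially small eigenvalues of $H$. Exponentially small quantities do occur in the method: for $\Psi=\ln s$, the constraint $f_i\equiv-1$ gives $\bar\lambda_i=e^{-1/\tau}$. To exclude such eigenvalues, we apply Lemma 3.1 in a field where everything smaller than all powers of $\tau$ is zero.

**Theorem 3.2.** Let $\Psi$ satisfy (2.1) with $b\ne0$.

1) For every moderate trajectory of a problem (1.1) there is $\kappa$ such that

$$\|H(\tau,\bar z(\tau))^{-1}\|=O(\tau^{-\kappa}),\qquad\tau\to+0.\tag{3.2}$$

2) If $F$ and $f_i$ are polynomials of degree at most $d$, then $\kappa$ can be chosen to depend only on $n,m,d$ and $\Psi$. The implied constant may depend on the problem.

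**Proof.**

1) On a moderate trajectory, the entries of $G$, $D^{-1}$ and $M$ are $O(1/\tau)$. Indeed, by (2.2) the first $n$ diagonal entries of $D^{-1}$ are bounded and the others are $O(1/\tau)$. The first $n$ rows of $G$ and $G'$ are $O(1/\tau)$ and the others are bounded. By (2.4) and Cramer's rule,

$$\|H^{-1}\|=O(\tau^{-N}/|\chi|).$$

In view of (2.6), it suffices to find an integer $\nu$ with $\chi\ne O(\tau^\nu)$. For assertion 2 it must depend only on $n,m,d,\Psi$.

Suppose there is none. Then there are moderate trajectories $z^\nu$, $\nu=1,2,\dots$, with $\chi^\nu=O(\tau^\nu)$. In the first case they are all the same trajectory. In the second they belong to polynomial problems with common $n,m$ and degree at most $d$.

2) Fix a non-principal ultrafilter on the positive integers. "For most $\nu$" will mean "for all $\nu$ in some member of the ultrafilter". Consider sequences $h=(h^\nu)$ of definable germs in the variable $\tau$, and put

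$$\mathcal O=\{h:\ \text{for some integer }q,\ \ h^\nu=O(\tau^{q})\text{ for most }\nu\},$$

$$\mathcal I=\{h:\ \text{for every integer }q,\ \ h^\nu=O(\tau^{q})\text{ for most }\nu\}.$$

The implied constants may depend on $\nu$. Then $\mathcal O$ is a ring and $\mathcal I$ is a proper ideal.

If $h\in\mathcal O\setminus\mathcal I$, then by (2.6) there is $q$ such that $|h^\nu|\ge\tau^q$, as germs, for most $\nu$. Hence $h$ is invertible modulo $\mathcal I$. Moreover, $h^\nu$ has one and the same sign for most $\nu$, and adding an element of $\mathcal I$ does not change this sign. Therefore $\mathbb K=\mathcal O/\mathcal I$ is an ordered field containing $\mathbb R$. A non-strict polynomial inequality that holds for most $\nu$ also holds in $\mathbb K$.

By (2.6), termwise differentiation preserves $\mathcal O$ and $\mathcal I$, so it induces a derivation of $\mathbb K$. The class of any sequence of real numbers lies in $\mathbb K_0$. The class of $(\tau,\tau,\dots)$, again denoted by $\tau$, satisfies $\tau'=1$.

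3) Let $z$, $g$ and $M$ now denote the classes of $z^\nu$ and of the corresponding values of $G$ and $M$. They exist by step 1. We claim that the entries of $g$ and $M$ are algebraic over $\mathbb K_0(z)$. These entries are polynomials in $z$ and in the classes of two kinds of quantities:

- the values $1/\Psi'(z_j^\nu)$;
- the values at $x^\nu$ of the data and of their derivatives of order at most two.

By (2.2), $1/\Psi'$ extends to a continuous semialgebraic function on $[0,+\infty)$. Its graph is closed, so it is described by a finite disjunction of systems of non-strict inequalities. One of these systems holds for the pair of germs $(z_j^\nu,1/\Psi'(z_j^\nu))$ for most $\nu$, and hence for its class in $\mathbb K$. Lemma 3.2 gives the claim for quantities of the first kind.

For assertion 1 the same argument covers the second kind, since the data and their derivatives are fixed continuous semialgebraic functions on the closed set $E^n_+$. For assertion 2, quantities of the second kind are polynomials in $x$ of degree at most $d$ with coefficients in $\mathbb K_0$. The claim follows.

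4) Since $(\chi^\nu)\in\mathcal I$, we have $\det(\tau I-M)=0$ in $\mathbb K$. Thus $\tau$ is algebraic over $\mathbb K_0(z)$.

If $z_j\ne0$ in $\mathbb K$, there is $q$ such that $\tau^q\le z_j^\nu=O(1/\tau)$ for most $\nu$. The sequences $(1/z_j^\nu)$ and $(\ln z_j^\nu)$ then belong to $\mathcal O$. By (2.3), the class $u_j$ of the second sequence satisfies (3.1). Lemma 3.1 gives $\tau'=0$, contradicting $\tau'=1$. ∎

We now connect stationary trajectories with solutions of (1.1). An *isolated compact set of local solutions* is a non-empty compact set $S$ of feasible points on which $F$ has a constant value $F^*$, with $F<F^*$ at all other feasible points of some neighbourhood of $S$. Examples are a strict local solution and any non-empty bounded set consisting of all global solutions.

Choose finitely many closed balls in this neighbourhood whose interiors cover $S$. Let $\Omega$ be the intersection of their union with $E^n_+$.

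**Lemma 3.3.** Let $\Psi$ satisfy (2.1), with $b=0$ allowed. For all small $\tau$, the function $A(\tau,\cdot)$ attains its maximum on $\Omega$. Every maximizer $x$ gives a solution $(x,\lambda(\tau,x))$ of (2.3). For some $\gamma>0$, uniformly over maximizers,

$$\operatorname{dist}(x,S)+|F(x)-F^*|+|A(\tau,x)-F^*|=O(\tau^\gamma),\qquad\lambda(\tau,x)=O(1/\tau).\tag{3.3}$$

**Proof.** The letter $C$ denotes constants independent of small $\tau$ and of $x\in\Omega$.

1) The maximum exists by upper semicontinuity. Fix $y\in S$. The point $y_\tau=y+(\tau,\dots,\tau)$ lies in $\Omega$ and satisfies $f_i(y_\tau)\le C\tau$. Since $P$ is increasing,

$$\max_\Omega A(\tau,\cdot)\ge A(\tau,y_\tau)\ge F^*-C\tau\ln(1/\tau).\tag{3.4}$$

2) Put $v(x)=\max\{0,f_1(x),\dots,f_m(x)\}$ and $\rho=\tau^{-1/(2l)}$. In the inequality $A\le U$ take all $\lambda_i=\tau$, except that, if $v(x)>0$, one index with $f_i(x)=v(x)$ receives $\lambda_i=\rho$. This gives

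$$A(\tau,x)\le F(x)-\rho v(x)+C\sqrt\tau\qquad\forall x\in\Omega.\tag{3.5}$$

At a maximizer, (3.4) and (3.5) imply $F^*-F(x)\le C\sqrt\tau$ and $v(x)\le C/\rho$. The function $\max\{0,F^*-F\}+v$ has zero set $S$ in $\Omega$. By the Łojasiewicz inequality, $\operatorname{dist}(x,S)=O(\tau^\gamma)$ for some $\gamma\in(0,1/2]$. Since $F$ is Lipschitz on bounded sets, $F(x)-F^*=O(\tau^\gamma)$. The estimate for $A$ follows from (3.4) and (3.5).

3) For small $\tau$, a maximizer lies in the interior of one of the chosen balls. Its coordinates are positive, because $r'(+0)=-\infty$ and the remaining terms of (2.5) are $C^1$ on $E^n_+$. Hence $\operatorname{grad}_xA=0$, which gives (2.3).

4) Taking $s=\tau$ in the definition of $P$ shows that $\tau P(f_i(x)/\tau)\ge-C$. At a maximizer the sum of these terms is at most $C$, by (2.5) and (3.4). So each of them is at most $C$. If $\lambda_i=\lambda_i(\tau,x)\ge\omega$, then (2.2) gives

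$$\frac C\tau\ge P(\Psi(\lambda_i))=\int_\omega^{\lambda_i}s\Psi'(s)\,ds\ge\delta(\lambda_i-\omega).$$

Thus $\lambda_i=O(1/\tau)$. ∎

The following statement is the nonconvex counterpart of Theorems 3.1–3.3 of [1].

**Theorem 3.3.** Let $\Psi$ satisfy (2.1) with $b\ne0$, and let $S$ be an isolated compact set of local solutions of (1.1). There is an analytic trajectory $(\bar x(\tau),\bar\lambda(\tau))$ of solutions of (2.3), defined for small $\tau>0$, with these properties.

1) It realizes $\max_{x\in\Omega}\min_{\lambda>0}U(\tau,x,\lambda)$.

2) The Hessian $H$ has $n$ negative and $m$ positive eigenvalues and satisfies (3.2). For polynomial data of degree at most $d$, the exponent $\kappa$ depends only on $n,m,d,\Psi$.

3) The curve $\bar x(\tau)$ has finite length and converges to a single point $x^*\in S$ as $\tau\to+0$.

4) For some $\gamma>0$,

$$|U(\tau,\bar x,\bar\lambda)-F^*|+|F(\bar x)-F^*|+\operatorname{dist}(\bar x,S)=O(\tau^\gamma).$$

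**Proof.**

1) By Lemma 3.3 and Theorem 3.1, for every small $\tau$ one of finitely many stationary trajectories supplies a maximizer of $A(\tau,\cdot)$ on $\Omega$. For each trajectory, the set of such $\tau$ is definable. One of these sets therefore contains an interval with left endpoint $0$. Choose the corresponding trajectory. Assertions 1 and 4 follow.

2) By (3.3) this trajectory is moderate, so Theorem 3.2 applies. The block of $H$ corresponding to $\lambda$ is positive definite. Its Schur complement is the Hessian of $A$, which is negative semidefinite at a maximizer. Since $\det H\ne0$, it is negative definite. This proves assertion 2.

3) The coordinates of $\bar x$ are bounded and, after shortening the interval, monotone. So the curve has finite length and a limit, which belongs to $S$ by (3.3). ∎

We call this a *saddle trajectory*, although $U$ need not be concave in $x$. In the variables $x$ and $w_i=\Psi(\lambda_i)-f_i(x)/\tau$, its points satisfy the ordinary saddle inequalities $U(x,0)\le U(\bar x,0)\le U(\bar x,w)$ for $x\in\Omega$.

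The next theorem shows that, within the family (2.1), the condition $b\neq0$ is also necessary.

**Theorem 3.4.** Let $\Psi$ satisfy (2.1) with $b=0$. There is a polynomial problem (1.1) with a non-empty compact solution set $S$, and a neighbourhood of $S$, such that for every small $\tau$:

1) system (2.3) has solutions with $x$ in this neighbourhood;

2) each of them is non-isolated and has $\det H=0$.

**Proof.**

1) Put $k=\deg a+1$, $n=k+2$ and

$$\pi(x)=\Big(\sum_jx_j,\ \dots,\ \sum_jx_j^k,\ \prod_jx_j\Big)\in E^{k+1}.$$

Since $r(s)$ is a polynomial of degree $k$ minus $c\ln s$, the sum $\sum_jr(x_j)$ is a smooth function of $\pi(x)$ for positive $x$.

Multiplying the $j$-th column of $\pi'(x)$ by $x_j$ gives, up to order and scaling of rows, a Vandermonde matrix. So $\pi'$ has rank $k+1$ at positive points with distinct coordinates. The image of the open orthant therefore has interior points and, by Sard's theorem, contains a regular value $y$.

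2) Take $F=-\|\pi(x)-y\|^2$, $m=1$ and $f_1\equiv-1$. The solution set $S=\pi^{-1}(y)\cap E^n_+$ is compact and lies in the open orthant. Near $S$, the map $\pi$ is a submersion with one-dimensional fibres. Assertion 1 follows from Lemma 3.3.

3) We can write $U=\hat U(\tau,\pi(x),\lambda)$. For $x$ near $S$, the point $(x,\lambda)$ is stationary for $U$ exactly when $(\pi(x),\lambda)$ is stationary for $\hat U$. Every such point thus lies on a smooth curve of stationary points. The tangent to this curve belongs to the kernel of $H$. ∎

## 4. Extrapolation and sequential tracking of the trajectory

The extrapolation $x^+=\bar x-\tau\,d\bar x/d\tau$ of [1] requires solving a linear system with matrix $H$. On the trajectory of Theorem 3.3 this system has a unique solution. Also $x^+\to x^*$, since $\tau\,d\bar x/d\tau\to0$ by 2-1°.

The power bound gives more. Take $\Psi=\ln s$, put $u_j=\ln z_j$, and write (2.3) as

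$$\Phi(\tau,u)=G(e^{u_1},\dots,e^{u_N})-\tau u=0.$$

Consider the procedure with one Newton step for each value of the parameter:

$$\tau_{(t+1)}=\tau_{(t)}-\tau_{(t)}^p,\qquad u_{(t+1)}=u_{(t)}-\Phi_u(\tau_{(t+1)},u_{(t)})^{-1}\Phi(\tau_{(t+1)},u_{(t)}).\tag{4.1}$$

**Theorem 4.1.** Let $\Psi=\ln s$ and let the data be polynomials of degree at most $d$. There are $p,q>1$, depending only on $n,m,d$, with the following property. Let $\bar u=\ln\bar z$ for a moderate trajectory $\bar z$. If $\tau_{(1)}$ is sufficiently small (depending on the problem) and

$$\|u_{(t)}-\bar u(\tau_{(t)})\|\le\tau_{(t)}^q\tag{4.2}$$

holds for $t=1$, then (4.1) is well defined and (4.2) holds for all $t$. The parameter falls below $\varepsilon$ after $O(\varepsilon^{-p})$ steps.

**Proof.**

1) On the trajectory, $\Phi_u=G'D^{-1}-\tau I$ has entries $O(1/\tau)$ and determinant $\pm\chi$. The proof of Theorem 3.2 bounds $|\chi|$ below by a power of $\tau$ with exponent depending only on $n,m,d$. In the unit ball about $\bar u(\tau)$, the second derivatives of $\Phi$ in $u$ are $O(1/\tau)$. Finally, $d\bar u/d\tau=\Phi_u^{-1}\bar u$ and $\bar u=G/\tau=O(\tau^{-2})$.

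Hence there is $k=k(n,m,d)\ge1$ such that, for small $\tau$, the number $\tau^{-k}$ bounds $\|\Phi_u(\tau,\bar u)^{-1}\|$, $\|d\bar u/d\tau\|$ and the Lipschitz constant of $\Phi_u$ in that ball.

2) If $\Delta=\|u-\bar u(\tau)\|\le\tau^{2k}/2$, then $\|\Phi_u(\tau,u)^{-1}\|\le2\tau^{-k}$. By Taylor's formula, one Newton step leaves an error of at most $\tau^{-2k}\Delta^2$.

3) Take $q=2k+1$ and $p=3k+1$. Assume (4.2) and put $\sigma=\tau_{(t+1)}\ge\tau_{(t)}/2$. Then

$$\|u_{(t)}-\bar u(\sigma)\|\le\tau_{(t)}^q+\sigma^{-k}\tau_{(t)}^p\le(2^q+2^p)\sigma^q.$$

For small $\tau_{(1)}$, step 2 applies. The new error is at most $(2^q+2^p)^2\sigma^{q+1}\le\sigma^q$, which completes the induction. While $\tau_{(t)}\ge\varepsilon$, each step lowers the parameter by at least $\varepsilon^p$. ∎

The following example separates the two feedback functions of [1].

**Problem 1.** *Maximize* $x_1x_2x_3$ *on* $E^3_+$ *subject to*

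$$(x_1^2+x_2^2+x_3^2-14)^2+(x_1x_2x_3-6)^2\le0.$$

**Solution.** Put $\pi(x)=(\|x\|^2,x_1x_2x_3)$. The feasible set $S$ is compact and contains $(1,2,3)$. All its points are solutions, with $F^*=6$. In the open orthant, $\pi'$ has rank 2 unless $x_1=x_2=x_3$. This does not occur on $S$, since $(14/3)^3\ne36$. So $S$ is a smooth curve. On $S$ the gradient of the constraint vanishes and that of the objective does not. Hence no solution is locally unique, and none has a Lagrange multiplier.

For $\Psi=\frac12(s-1/s)$ we have

$$\sum_jr(x_j)=\tfrac14\|x\|^2-\tfrac12\ln(x_1x_2x_3)-\tfrac34.$$

Thus $U$ depends on $x$ only through $\pi(x)$. As in Theorem 3.4, $H$ is singular at every stationary point near $S$.

For $\Psi=\ln s$, Theorems 3.3 and 4.1 apply. Theorem 3.3 also applies to $\Psi=\frac12(s-1/s)+b\ln s$ with arbitrarily small $b>0$. In both cases the limit $x^*$ minimizes $\sum_jr(x_j)$ on $S$. Indeed, since $\pi$ is a submersion, every $y\in S$ is a limit of points $y_\tau$ with $\pi(y_\tau)=\pi(\bar x(\tau))$. The inequality $A(\tau,\bar x)\ge A(\tau,y_\tau)$ reduces to $\sum_jr(\bar x_j)\le\sum_jr(y_{\tau j})$, and it remains to let $\tau\to+0$.

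## 5. A note on the scope of the results

Let $\Psi=\ln s$. In the first two remarks, $n=2$, $m=1$ and $f_1\equiv-1$.

1) *Smoothness cannot replace semialgebraicity.* Put $\pi(x)=r(x_1)+r(x_2)$, so that $\pi\ge1$ on the boundary of $E^2_+$. Take a $C^\infty$ function $h$ that equals $(t-\frac12)^2$ near $\frac12$, is positive for $t\ne\frac12$, and is constant for $t\ge\frac34$. Then $F=-h(\pi(x))$ is $C^\infty$ on $E^2_+$ and analytic near its solution set $\{\pi=\frac12\}$. This set is compact and $\pi'\ne0$ on it. As in Theorem 3.4, all stationary points near it are degenerate.

2) *The exponent in Theorem 3.2 must grow with the degree.* Put $w=2-x_1$. For $d\ge3$, let $\psi$ be the Taylor polynomial of order $d-2$ of $w/\ln(2-w)$ at $0$. Take

$$F=-\tfrac12w^2+\tfrac12\psi(w)(x_2-1)^2.$$

The equations $x_2=1$, $\tau=w/\ln(2-w)$ and $\lambda=e^{-1/\tau}$ define a moderate trajectory for small $w>0$. On it $H$ is diagonal, with one entry equal to $\psi(w)-\tau=O(\tau^{d-1})$. Hence $\kappa\ge d-1$.

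3) *Theorem 3.1 holds for any $C^1$ semialgebraic map $G$ on the open orthant*, with $H$ replaced by the Jacobian of (2.3), since its proof uses nothing else about $G$. For example, in a finite game let $z$ list positive weights of all actions. Let $G_j(z)$ be the expected payoff of action $j$ when each player mixes in proportion to these weights. The solutions of (2.3) correspond bijectively to the logit equilibria with precision $1/\tau$. So every finite game has finitely many logit equilibria at each precision, and they are all nondegenerate at all but finitely many precisions. The regularity results of [18] are stated for almost all games.
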